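# A separation between greedy and prefixed working sets for early-stopped support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the classifiers produced by two-variable decomposition methods before convergence. Suppose that, given the input, each label has probability at least $\eta>0$. Let the kernel be linear, let the support of the inputs have a smooth compact convex hull, and let $\eta n$ and the penalty $C$ be large. We prove that, with high probability and under a mild convention on ties, the maximal violating pair rule spends almost all of its first $c\,\eta nC$ iterations oscillating along directions that do not depend on the labels. For an ellipsoid with distinct axes these directions are the principal axes. This gives noisy halfspace problems on which the greedy iterates are, on average, close to chance level for order $nC$ iterations. On the same problems, a prefixed cyclic order with a suitable proximal term attains an average error arbitrarily close to the Bayes error, in a number of iterations independent of $n$ and $C$. We also prove an error bound for prefixed random pairs that holds for every kernel and every number of iterations, and a separation over a shorter range of iterations for the Gaussian kernel.

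**Keywords** Decomposition methods · Working set selection · Early stopping · Label noise · Support vector machine

## 1 Introduction

Consider the problem

$$
\min\ f(x)=\tfrac12\|w(x)\|^2-e'x,\qquad y'x=0,\quad 0\le x\le Ce, \tag{1}
$$

where $x\in\mathbb R^n$, $e$ is the vector of ones, $y\in\{-1,1\}^n$ and $w(x)=\sum_i x_iy^ip^i$. The patterns $p^i=\phi(u^i)$ are the images of the inputs $u^i$ in a Hilbert space, whose inner product we also denote by a prime. This is the training problem of a Support Vector Machine (SVM), and $x$ defines the classifiers $\operatorname{sign}(w(x)'\phi(u)+b)$.

For large $n$, problem (1) is usually solved by changing two variables at a time. The classical greedy choice is the *maximal violating pair* (MVP) [9, 11]. Lucidi, Palagi, Risi and Sciandrone [15] proposed prefixed working sets instead, together with a proximal term, and proved convergence.

Their experiments contain a puzzling result. They took 10000 linearly separable points, changed 1% of the labels, and used $C=100$ with a kernel of degree one. After 20000 iterations the MVP rule and their cyclic rule had nearly the same objective value, $-483.6$ and $-482.2$. The training accuracies, however, were 63.64% and 95.12%. After 50000 iterations the accuracy of the MVP rule was still 63.59%.

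The existing theory does not account for this. It concerns limit points [13], the accuracy of nearly optimal solutions [8], or the decrease of the objective [16, 17], and by the last measure it favours greedy selection [17]. Kao et al. [10] showed that the number of iterations can grow linearly with $C$ for the linear kernel, and the advantage of cyclic selection for this kernel is usually attributed to its cheaper iterations [7]. The closest work we know is that of Bordes et al. [4], who observed experimentally that selecting the most violating examples performs poorly on noisy data. Long and Servedio [14] proved that label noise can spoil the minimizer of a convex loss. In our examples the failure is caused by the selection rule.

We show that the selection rule can decide whether the number of *iterations* needed to learn is bounded or grows with the size of the training set. The results are as follows.

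- For the linear kernel and a smooth convex hull, with $C$ and $\eta n$ large, almost all of the first $c\,\eta nC$ MVP iterates point along a *double normal* of the hull, and reverse their sign at the next iteration (Propositions 1 and 3). This holds with or without a proximal term, and whatever the Bayes classifier is.
- For every kernel, prefixed random pairs satisfy an error bound in terms of the losses of an arbitrary comparison classifier, valid for every number of iterations (Proposition 4).
- On noisy halfspaces in an ellipsoid, the MVP iterates can therefore stay near chance level for order $nC$ iterations, while prefixed pairs learn in a bounded number (Proposition 5). A weaker separation holds for the Gaussian kernel (Proposition 6).

The mechanism is a symmetry. Noise gives the two classes the same support, so the greedy rule can always find a pair that nearly reverses its previous step. This produces an almost decreasing energy in which the labels do not appear. Oscillations of period two along an eigenvector are known for normalized gradient descent and sharpness-aware minimization on quadratics [1, 2], and our bound on $\|w\|$ is a simple instance of perceptron cycling [3]. The positive results adapt the dual analysis of online learning [5, 18].

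The results have some restrictions. They require a convention on ties, stated in Sect. 2, and the constants in the comparisons depend on the dimension. We do not treat the second order rule of [6]. Our cyclic order is admissible in [15], but it is not the lexicographic order used in the experiments there.

Section 2 defines the algorithm and the selection rules. Section 3 analyses the MVP rule, and Sect. 4 the prefixed rules. Section 5 compares them on two families of classification problems.

## 2 Notation and preliminary results

All patterns belong to a compact set $P$ of diameter $D>0$. We write

$$
h(w)=\max_{p\in P}w'p-\min_{p\in P}w'p
$$

and $w^k=w(x^k)$. For a pair $(i,j)$, let $d^{i,j}$ have components $y^i$ and $-y^j$ in positions $i$ and $j$, and zeros elsewhere. Fix a proximal parameter $\tau\ge0$. If $(i,j)$ is selected at iteration $k$, put

$$
z^k=p^i-p^j,\qquad V_k=y^i-y^j-(w^k)'z^k,\qquad \kappa_k=\|z^k\|^2+4\tau .
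$$

A direct computation gives

$$
f(x^k+\alpha d^{i,j})+\tau\|\alpha d^{i,j}\|^2=f(x^k)-\alpha V_k+\tfrac12\kappa_k\alpha^2. \tag{2}
$$

With two variables, the algorithm of [15] therefore takes the following form.

> **Decomposition algorithm**
>
> **Data.** $\tau\ge0$.
>
> **Initialization.** Set $x^0=0$.
>
> **For** $k=0,1,\dots$
>
> 1. Select a pair $(i,j)$, ordered so that $V_k\ge0$.
> 2. Let $\bar\alpha_k$ be the largest feasible step along $d^{i,j}$, and set $\alpha_k=\min\{\bar\alpha_k,V_k/\kappa_k\}$.
> 3. Set $x^{k+1}=x^k+\alpha_kd^{i,j}$, so that $w^{k+1}=w^k+\alpha_kz^k$.

We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. An iteration is *full* if $\alpha_k\kappa_k=V_k$, and *truncated* otherwise. In both cases (2) yields

$$
f(x^k)-f(x^{k+1})\ge\tfrac12\kappa_k\alpha_k^2. \tag{3}
$$

*The MVP rule* Define

$$
\begin{aligned}
R(x)&=\{i: y^i=1,\ x_i<C\}\cup\{i: y^i=-1,\ x_i>0\},\\
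S(x)&=\{i: y^i=-1,\ x_i<C\}\cup\{i: y^i=1,\ x_i>0\}.
\end{aligned}
$$

The index $i$ maximizes $y^i-(w^k)'p^i$ over $R(x^k)$, and $j$ minimizes the same quantity over $S(x^k)$. If $x^k$ is optimal, the sequence is kept constant.

When $w^k=0$, all pairs consisting of a positive and a negative pattern with variables below $C$ are tied. We fix $r_0\in(0,D/2]$ and require that a tied pair with $\|z^k\|\ge r_0$ be chosen in this case, if one exists. All other ties are broken arbitrarily. The requirement concerns only iterations at which $w^k$ is exactly zero, and $r_0$ may be as small as desired.

*The prefixed rules* The *random rule* draws the pairs before the run, independently and uniformly. The *cyclic rule* repeats any list of all the pairs that begins with $\{1,2\},\{3,4\},\{5,6\},\dots$. Every visited pair counts as an iteration, even if no variable changes.

*Label noise* A training set is *$(\delta,M)$-covering* if every closed ball of radius $\delta$ centred in $P$ contains at least $M$ patterns of each class. The next proposition, proved in the Appendix, shows that any positive amount of noise produces this property.

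**Proposition 1** *Let the examples $(p^i,y^i)$ be independent and identically distributed. Suppose that the law of $p$ has support $P$ and that, given $p$, each label has probability at least $\eta>0$. For every $\delta>0$ there are $c_0,N_0>0$, depending only on $\delta$ and the law of $p$, such that the training set is $(\delta,c_0\eta n)$-covering with probability at least $1-N_0\exp(-c_0\eta n/4)$.*

## 3 The maximal violating pair under label noise

The results of this section are deterministic. Put

$$
a_k=-(w^k)'z^k,\qquad s_k=(w^{k+1})'z^k .
$$

Then $s_k\le h(w^{k+1})$, and

$$
s_k+a_k=\alpha_k\|z^k\|^2,\qquad \|w^{k+1}\|^2-\|w^k\|^2=\alpha_k(s_k-a_k). \tag{4}
$$

We first show that the MVP rule selects nearly extreme points of $P$, regardless of which class is more frequent there.

**Lemma 1** *Let the training set be $(\delta,M)$-covering with $\delta\le D/4$. Suppose that fewer than $M$ components of $x^k$ equal $C$ and that $\delta\|w^k\|<1$. Then the MVP has $y^i=1$ and $y^j=-1$, both variables increase, and*

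$$
V_k=2+a_k,\qquad h(w^k)-2\delta\|w^k\|\le a_k\le h(w^k). \tag{5}
$$

*If $w^k=0$, then $\|z^k\|\ge r_0$.*

*Proof* Let $\mu=\min_{p\in P}(w^k)'p$. Some positive pattern with variable below $C$ lies within distance $\delta$ of a minimizer. Its value of $y-(w^k)'p$ is at least $1-\mu-\delta\|w^k\|$, whereas every negative pattern has value at most $-1-\mu$. Hence $y^i=1$, $x_i^k<C$ and $(w^k)'p^i\le\mu+\delta\|w^k\|$.

The symmetric argument applies to $j$. This proves (5) and shows that $V_k>0$. For the last assertion, apply the covering property at two points of $P$ at distance $D$. It gives a tied pair at distance at least $D/2\ge r_0$. □

The analysis rests on the energy

$$
E_k=\|w^{k+1}\|^2+2\tau\alpha_k^2 .
$$

**Lemma 2** *A full iteration with $y^i=1$ and $y^j=-1$ satisfies $s_k=2-4\tau\alpha_k$. If iterations $k-1$ and $k$ are both of this kind, then*

$$
E_{k-1}-E_k=2\tau(\alpha_k-\alpha_{k-1})^2+\alpha_k(a_k-s_{k-1}). \tag{6}
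$$

*Proof* The first assertion follows from $\alpha_k\kappa_k=2+a_k$ and (4). It implies

$$
a_k-s_k=(a_k-s_{k-1})+4\tau(\alpha_k-\alpha_{k-1}).
$$

By (4), $E_{k-1}-E_k=\alpha_k(a_k-s_k)+2\tau(\alpha_{k-1}^2-\alpha_k^2)$. Substitution gives (6). □

Up to a small error, (5) gives $a_k=h(w^k)\ge s_{k-1}$. Thus the energy is almost nonincreasing. A first consequence holds for every kernel.

**Proposition 2** *Let $\tau=0$, $B=3/r_0$ and $c=\min\{1/(4B^2),1/(11B)\}$. If the training set is $(\delta,1)$-covering, then the MVP iterates satisfy*

$$
\|w^k\|\le B,\qquad h(w^k)\ge2,\qquad 1\le k\le c\min\{C,1/\delta\}.
$$

*Proof* We may assume that the range is nonempty. Then $\delta B\le1/11$ and $\delta\le D/4$. We prove by induction that, for $k$ in this range, the first $k$ iterations are full, have steps at most $3B^2$, and give

$$
\|w^k\|^2\le 4/r_0^2+6\delta B^3(k-1). \tag{7}
$$

The right-hand side is at most $(4/9+6/11)B^2<B^2$. Also $3B^2k<C$, so steps of this size never bring a variable to $C$, and Lemma 1 applies throughout.

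At the first iteration $\alpha_0=2/\|z^0\|^2\le3B^2$ and $\|w^1\|\le2/r_0$. Suppose that the claim holds for $k$ and that $k+1$ is in the range. Then $h(w^k)\ge s_{k-1}=2$, so $a_k\ge2-2\delta B\ge1$. Since $\|z^k\|\ge a_k/B$,

$$
V_k/\kappa_k\le(2+a_k)B^2/a_k^2\le3B^2 .
$$

The iteration is therefore full. By (4), the squared norm increases by $\alpha_k(2-a_k)\le6\delta B^3$, which proves (7) for $k+1$. Finally, fullness gives $h(w^k)\ge2$ throughout the range. □

In finite dimension we can identify the iterates, and follow them long after variables begin to reach their upper bounds. Let $\mathcal K$ be the convex hull of $P\subset\mathbb R^m$. We call $\mathcal K$ *smooth* if it has nonempty interior and a unique supporting hyperplane at each boundary point. A nonzero vector $z=p-q$ is a *double normal* if $p$ maximizes and $q$ minimizes the linear function $u\mapsto z'u$ over $\mathcal K$. Define

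$$
\Lambda=\left\{\frac{2z}{\|z\|^2+8\tau}:\ z\text{ is a double normal of }\mathcal K\right\}.
$$

This set does not depend on the labels. The following is our main result.

**Proposition 3** *Let $\mathcal K\subset\mathbb R^m$ be smooth, and let $\tau\ge0$ and $\varepsilon>0$. There are $\delta,c,N>0$, depending only on $\mathcal K,\tau,r_0,\varepsilon$, with the following property. Suppose that the training set is $(\delta,M)$-covering, that $C\ge N$, and that $N\le k\le cMC$. Then, for all but at most $\varepsilon k$ indices $t\in\{0,\dots,k-1\}$, the MVP iterates satisfy*

$$
\|w^t+v\|\le\varepsilon,\qquad\|w^{t+1}-v\|\le\varepsilon\qquad\text{for some }v\in\Lambda. \tag{8}
$$

*Proof* *Bounds on the iterates.* Choose $r\in(0,r_0]$ such that $h(w)\ge2r\|w\|$ for all $w$. Set

$$
B=\frac3r,\qquad \alpha_{\max}=\frac{2+DB}{r^2},\qquad\alpha_{\min}=\frac2{D^2+4\tau},\qquad c=\frac1{4\alpha_{\max}},
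$$

and take $\delta\le r/4$. We show by induction that, for $t\le k$, Lemma 1 applies, $\|w^t\|\le B$ and $\alpha_t\le\alpha_{\max}$.

Suppose that $\|w^t\|\le B$ and that the preceding steps are at most $\alpha_{\max}$. Then $e'x^t\le2\alpha_{\max}t$, so at most $2\alpha_{\max}t/C\le M/2$ variables equal $C$. Since $\delta B<1$, Lemma 1 gives

$$
a_t\ge r\|w^t\|,\qquad\|z^t\|\ge r,\qquad\alpha_t\le(2+a_t)/r^2\le\alpha_{\max}.
$$

Moreover $s_t\le2$, because $\alpha_t\|z^t\|^2\le2+a_t$. If $a_t\ge2$, the norm does not increase, by (4). If $a_t<2$, then $\|w^t\|<2/r$ and

$$
\|w^{t+1}\|^2\le\frac4{r^2}+\frac{(2+a_t)(2-a_t)}{r^2}\le B^2 .
$$

This completes the induction.

Every full step is at least $\alpha_{\min}$. No variable decreases, and each truncated iteration brings a new variable to $C$. Hence at most $2\alpha_{\max}k/C$ of the first $k$ iterations are truncated.

*Energy balance.* Call $t\in\{1,\dots,k-1\}$ *regular* if iterations $t-1$ and $t$ are full. At most $4\alpha_{\max}k/C$ of these indices are not regular. For regular $t$, define

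$$
\Delta_t=2\tau(\alpha_t-\alpha_{t-1})^2+\alpha_t\bigl(h(w^t)-s_{t-1}\bigr).
$$

Both terms are nonnegative. By (5) and (6),

$$
\Delta_t\le E_{t-1}-E_t+2\delta B\alpha_{\max}.
$$

All the energies lie in $[0,\bar E]$, where $\bar E=B^2+2\tau\alpha_{\max}^2$. Summing over each maximal interval of regular indices, we obtain

$$
\sum_{t\text{ regular}}\Delta_t\le\bar E\left(1+\frac{4\alpha_{\max}k}{C}\right)+2\delta B\alpha_{\max}k. \tag{9}
$$

*Iterations that dissipate little energy.* We claim that there is $\theta>0$, depending only on $\mathcal K,\tau,r_0,\varepsilon$, such that (8) holds whenever $\delta\le\theta$, the indices $t$ and $t+1$ are regular, and $\Delta_t,\Delta_{t+1}\le\theta$.

Otherwise there is a sequence of runs and indices violating (8), with $\delta,\Delta_t,\Delta_{t+1}\to0$. Let $(i,j)$ be the pair selected at iteration $t$. Along a subsequence,

$$
(w^t,w^{t+1},p^i,p^j,\alpha_t)\to(w,w^+,p,q,\alpha).
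$$

With $z=p-q$ we have $p,q\in\mathcal K$, $\|z\|\ge r$, $\alpha\ge\alpha_{\min}$ and $w^+=w+\alpha z$. From (5) and from $\Delta_{t+1}\to0$ we get, respectively,

$$
-w'z=h(w),\qquad (w^+)'z=h(w^+). \tag{10}
$$

Since $\Delta_t\to0$, both $h(w^t)-s_{t-1}$ and $s_t-s_{t-1}=-4\tau(\alpha_t-\alpha_{t-1})$ tend to zero. Thus $h(w)=h(w^+)$. Adding the equalities in (10) now gives

$$
h(w)=h(w^+)=\tfrac12\alpha\|z\|^2>0 .
$$

By (10), the point $p$ maximizes over $\mathcal K$ the linear functions defined by $-w$ and by $w^+$, and $q$ minimizes both. So $-w$ and $w^+$ are nonzero outer normals at $p$. By smoothness they are positively proportional, and since they have the same value of $h$, they are equal. Hence

$$
w^+=-w=\tfrac12\alpha z,
$$

and $z$ is a double normal. Lemma 2 gives $2-4\tau\alpha=\alpha\|z\|^2/2$, that is, $\alpha=4/(\|z\|^2+8\tau)$. Therefore $w^+=-w\in\Lambda$, which contradicts the violation of (8).

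*Counting the exceptions.* By the claim and (9), if $\delta\le\theta$, the fraction of indices violating (8) is at most

$$
\frac2k+\frac{8\alpha_{\max}}C+\frac2\theta\left(\frac{\bar E}k+\frac{4\alpha_{\max}\bar E}C+2\delta B\alpha_{\max}\right).
$$

This is at most $\varepsilon$ when $\delta$ is small enough and $N$ is large enough. □

Under the assumptions of Proposition 1 we can take $M=c_0\eta n$. The oscillation then lasts for order $\eta nC$ iterations, with constants independent of $\eta$.

*Remark 1* The objective gives no warning of this behaviour. The bounds in the proof show that

$$
f(x^k)\le \tfrac12B^2-2\alpha_{\min}k\,(1-2\alpha_{\max}/C).
$$

Thus $f$ decreases linearly in $k$, at a rate bounded below independently of $\eta$.

## 4 Prefixed working sets

In this section the kernel is arbitrary. Fix a comparison classifier $(v,b)$ and put

$$
\xi_i=\max\{0,1-y^i(v'p^i+b)\},\qquad \ell_{ij}=\frac{(\xi_i+\xi_j)^2}{\|p^i-p^j\|^2+4\tau},\qquad\beta=\min\left\{\frac C2,\frac2{D^2+4\tau}\right\}.
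$$

Let $\bar\xi$ be the mean of the $\xi_i$, and $\bar\ell$ the mean of the $\ell_{ij}$ over pairs of distinct indices.

A pair is *misordered* by $w$ if it consists of a positive pattern $p^+$ and a negative pattern $p^-$ with $w'p^+\le w'p^-$. Let $A_n(w)$ be the fraction of all training pairs that are misordered. For random data, let $A(w)$ be the probability that two new independent examples form a misordered pair.

**Lemma 3** *For any sequence of pairs $(i_t,j_t)$,*

$$
-f(x^k)\le\|v\|^2+2\sum_{t<k}\ell_{i_tj_t},\qquad e'x^k\le2\|v\|^2+2nC\bar\xi. \tag{11}
$$

*Proof* Multiply $1\le y^i(v'p^i+b)+\xi_i$ by $x_i^k$ and sum. Since $y'x^k=0$,

$$
e'x^k\le v'w^k+\xi'x^k. \tag{12}
$$

Hence $-f(x^k)\le\frac12\|v\|^2+\xi'x^k$. On the other hand, by (3),

$$
\xi'x^k\le\sum_{t<k}\alpha_t(\xi_{i_t}+\xi_{j_t})\le\sum_{t<k}\left(\tfrac14\kappa_t\alpha_t^2+\ell_{i_tj_t}\right)\le-\tfrac12f(x^k)+\sum_{t<k}\ell_{i_tj_t}.
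$$

This proves the first inequality.

Next, $f(x^k)\le0$ implies $v'w^k\le\|v\|^2+\frac14\|w^k\|^2\le\|v\|^2+\frac12e'x^k$. The second inequality follows from (12) and $\xi'x^k\le nC\bar\xi$. □

**Proposition 4** *Let $C>0$ and $\tau\ge0$.*

(i) *For every training set and every $k\ge1$, the random rule satisfies*

$$
\frac1k\sum_{t<k}\mathbb E A_n(w^t)\le\frac1\beta\left(\frac{\|v\|^2}k+2\bar\ell\right)+\frac{8\|v\|^2}{nC}+8\bar\xi .
$$

(ii) *For independent, identically distributed examples, a nonrandom $(v,b)$, and $1\le k\le n/2$, the cyclic rule satisfies*

$$
\frac1k\sum_{t<k}\mathbb E A(w^t)\le\frac1\beta\left(\frac{\|v\|^2}k+2\,\mathbb E\ell_{12}\right).
$$

*Proof* Suppose that the pair selected at iteration $t$ is misordered and that both its variables are at most $C/2$. Then $V_t\ge2$ and the step $\beta$ is feasible. By (2), $f$ decreases by at least $2\beta-\kappa_t\beta^2/2\ge\beta$. The number of such iterations is therefore at most $-f(x^k)/\beta$, which is bounded by (11).

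Under the random rule, given the past, the selected pair is misordered with probability $A_n(w^t)$. By (11), at most $4\|v\|^2/C+4n\bar\xi$ variables exceed $C/2$, and the pair contains any given index with probability $2/n$. Taking expectations proves (i).

Under the cyclic rule, each of the first $k$ pairs is independent of the current iterate, and both its variables are zero. This proves (ii). □

*Remark 2* The order $nC$ obtained in Sect. 3 is sharp in the following sense. Suppose that the maximal violation at $x^k$ is less than $2$, and choose the threshold midway between the two extreme values that define the MVP. Every pattern with $x_i^k<C$ is then classified correctly. By (11), the training error is at most $2\|v\|^2/(nC)+2\bar\xi$.

A full iteration with $V_k\ge2$ decreases $f$ by at least $2/(D^2+4\tau)$, and $f\ge-nC$. Hence at most $(D^2+4\tau)nC/2$ full MVP iterations start from a point at which this error bound fails.

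## 5 Comparison on support vector classification problems

We measure a vector $w$ by its test error with the best threshold, and a run by the expected error of an iterate chosen uniformly among the first $k$:

$$
\operatorname{err}(w)=\inf_b\ \Pr\{y(w'\phi(u)+b)\le0\},\qquad \mathcal E_k=\frac1k\sum_{t<k}\mathbb E\operatorname{err}(w^t).
$$

In both problems below the examples are independent, $m\ge3$, and each label is reversed independently with probability $\eta\in(0,1/2)$. The classes are equally likely and the Bayes error is $\eta$.

**Problem E** The kernel is linear. The input is uniform on the ellipsoid $\mathcal K=\{u:\|\Gamma^{-1}u\|\le1\}$, where $\Gamma$ is an $m\times m$ diagonal matrix with distinct positive diagonal entries. The label before noise is $\operatorname{sign}((w^*)'u)$, with $\|w^*\|=1$. We put

$$
\chi=\|\Gamma w^*\|_\infty/\|\Gamma w^*\| .
$$

**Problem G** The kernel is $\exp(-\|u-\tilde u\|^2)$ and the input is uniform on $[0,1]^m$. The label before noise is $\sigma_L(u)=\operatorname{sign}\sin(2\pi Lu_1)$, where $L$ is a positive integer.

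The facts we need about these problems are proved in the Appendix.

**Lemma 4** (i) *In both problems $A(w)\ge\operatorname{err}(w)^2/2$. Moreover $\mathbb E\ell_{12}\le N_1\mathbb E\xi_1^2$ for every nonrandom comparison classifier, where $N_1$ depends only on the kernel and the law of the input.*

(ii) *In Problem E, let $\vartheta$ be the angle between $\Gamma w\ne0$ and $\Gamma w^*$. Then*

$$
\frac12-\frac1\pi\arcsin|\cos\vartheta|\le\operatorname{err}(w)\le\eta+(1-2\eta)\frac\vartheta\pi .
$$

*Moreover $A_n(w)\ge\operatorname{err}(w)^2/2-\omega_n$ for all $w$, where $\mathbb E\omega_n\to0$ at a rate depending only on $m$.*

(iii) *In Problem G, for all $B,\varepsilon>0$ there is $L$, independent of $\eta$, such that $\operatorname{err}(w)\ge1/2-\varepsilon$ whenever $\|w\|\le B$ and $h(w)\ge2$.*

**Proposition 5** *Consider Problem E.*

(i) *For every $\tau\ge0$ and $\varepsilon>0$ there are $c,N>0$, depending only on $\Gamma,\tau,r_0,\varepsilon$, such that the MVP rule satisfies*

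$$
\mathcal E_k\ge\frac12-\frac{\arcsin\chi}\pi-\varepsilon\qquad\text{whenever }\ \eta n\ge N,\quad C\ge N,\quad N\le k\le c\,\eta nC .
$$

(ii) *For every $\tau\ge0$ there is $N_2$, depending only on $\Gamma$ and $\tau$, such that for $C\ge1$ and $n\ge n_0(\eta,m)$ the random rule satisfies*

$$
\mathcal E_k\le N_2\,\eta^{1/6}\qquad\text{for every }k\ge1/\eta .
$$

*The cyclic rule satisfies the same bound for $1/\eta\le k\le n/2$.*

(iii) *For every $\eta\in(0,1/2)$ and $\varepsilon>0$ there are $\tau$ and $k$ such that the cyclic rule satisfies $\mathcal E_k\le\eta+\varepsilon$ for all $n\ge2k$ and all $C\ge1$.*

*Proof* (i) The endpoints of a double normal of $\mathcal K$ have opposite outer normals, so they are $p$ and $-p$. The vector $p$ must be parallel to its normal $\Gamma^{-2}p$. Since the diagonal entries are distinct, $\Lambda$ is a finite set of nonzero multiples of the coordinate vectors. Each of them has $|\cos\vartheta|\le\chi$.

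By Lemma 4(ii), there is $\varepsilon'\in(0,\varepsilon/2]$, independent of $w^*$ and $\eta$, such that every $w$ within distance $\varepsilon'$ of $\Lambda=-\Lambda$ has error at least $1/2-(\arcsin\chi)/\pi-\varepsilon/2$. Apply Proposition 3 with $\varepsilon'$. By Proposition 1, its covering assumption holds with $M=c_0\eta n$ and with probability at least $1-\varepsilon/2$, once $\eta n$ is large. The expected fraction of exceptional iterates is thus at most $\varepsilon$, and they reduce the bound by at most $\varepsilon/2$.

(ii) Take $\gamma=\eta^{1/3}$, $v=w^*/\gamma$ and $b=0$. If the label is not reversed, then $\xi_1\le1$, and $\xi_1=0$ outside the slab $|(w^*)'u|<\gamma$, which has probability $O(\gamma)$. If it is reversed, then $\xi_1\le1+D/\gamma$. Consequently $\mathbb E\xi_1$ and $\mathbb E\xi_1^2$ are $O(\gamma)$, and so is $\mathbb E\ell_{12}$ by Lemma 4(i).

For $k,n\ge1/\eta$, the terms $\|v\|^2/k$ and $\|v\|^2/(nC)$ are at most $\gamma$. Hence the right-hand sides in Proposition 4 have expectation $O(\gamma)$. Choose $n_0\ge1/\eta$ so that $\mathbb E\omega_n\le\gamma$ for $n\ge n_0$. Lemma 4 and Jensen's inequality then give $\mathcal E_k^2=O(\gamma)$.

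(iii) Let $z$ be the difference between independent inputs drawn from the positive and the negative class. Define

$$
\lambda(w)=\max\{0,2-w'z\},\qquad\Psi(w)=\mathbb E\lambda(w)^2 .
$$

Since $z$ has a positive density near the origin, $\Psi$ is strictly convex and coercive. As a function of $\Gamma w$, it is invariant under the orthogonal maps that fix $\Gamma w^*$. Its unique minimizer $v$ is therefore a multiple of $w^*$ (compare [12]). The multiple is positive, because $\nabla\Psi(0)'w^*=-4\,\mathbb E[(w^*)'z]<0$.

Put $\rho=4\tau$ and $k=\lceil\rho^2\rceil$. In the first $k$ iterations both selected variables are zero. A move occurs only for a pair of opposite classes whose difference $z$ has $\lambda(w^t)>0$, and then $\alpha_t=\min\{C,\lambda(w^t)/\kappa_t\}$. For such a move, (4) gives

$$
\|w^{t+1}\|^2-\|w^t\|^2\le\alpha_t\bigl(2+(w^t)'z\bigr)\le4/\rho .
$$

Thus $\lambda(w^t)/\kappa_t\le(2+2D\sqrt{k/\rho})/\rho\le1$ for large $\rho$, and no move is truncated.

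Using $\lambda(w^t)=\alpha_t\kappa_t$, we obtain for every pair of opposite classes

$$
\begin{aligned}
\|w^{t+1}-v\|^2-\|w^t-v\|^2&\le2\alpha_t\bigl(\lambda(v)-\lambda(w^t)\bigr)+\alpha_t^2\|z\|^2\\
&=2\alpha_t\lambda(v)-\rho\alpha_t^2-\kappa_t\alpha_t^2\\
&\le\frac{\lambda(v)^2}\rho-\frac{\lambda(w^t)^2}{D^2+\rho}.
\end{aligned}
$$

Each pair is independent of $w^t$ and has opposite classes with probability $1/2$. Taking expectations and summing,

$$
\frac1k\sum_{t<k}\mathbb E\Psi(w^t)\le\left(1+\frac{D^2}\rho\right)\Psi(v)+\frac{2(D^2+\rho)\|v\|^2}k .
$$

The right-hand side tends to $\Psi(v)$ as $\rho\to\infty$. Hence an iterate chosen uniformly among the first $k$ converges to $v$ in probability, and Lemma 4(ii) gives $\mathcal E_k\to\eta$. □

If the components of $\Gamma w^*$ have equal magnitude, then $\chi=m^{-1/2}$. The lower bound in (i) is then $1/2-O(m^{-1/2})-\varepsilon$, however small the noise rate is. Since (i) holds for every $\tau$, the comparisons with (ii) and (iii) are between runs that differ only in the selection rule.

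**Proposition 6** *Consider Problem G with $\tau=0$ and $C\ge1$. For every $\varepsilon>0$ there are $L,k_0,\eta_0,c>0$, depending only on $m,r_0,\varepsilon$, such that the following statements hold for $0<\eta\le\eta_0$ and $\eta n\ge2\log n>0$.*

(i) *With probability at least $1-2/n$, every MVP iterate with*

$$
k\le c\min\{C,(\eta n/\log n)^{1/m}\}
$$

*has $\operatorname{err}(w^k)\ge1/2-\varepsilon$.*

(ii) *The cyclic rule satisfies $\mathcal E_k\le\varepsilon$ for $k_0\le k\le n/2$.*

*Proof* Choose $L$ by Lemma 4(iii) with $B=3/r_0$. Divide $[0,1]^m$ into $J^m$ equal cubes, where $J=\lfloor(\eta n/(2\log n))^{1/m}\rfloor$. A given cube misses a given class with probability at most $n^{-2}$. Hence, with probability at least $1-2/n$, every cube contains both classes.

Since $\|\phi(u)-\phi(\tilde u)\|\le\sqrt2\,\|u-\tilde u\|$, the training set is then $(\sqrt{2m}/J,1)$-covering. Assertion (i) follows from Proposition 2 and from $\operatorname{err}(0)=1/2$.

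For (ii), take a continuous function $g$ with $|g|\le2$ that equals $2\sigma_L$ outside a set of measure $\eta_0$. The functions $v'\phi$ are dense in $C([0,1]^m)$ [19, Chap. 4], so we can choose $v$ with $|v'\phi-g|\le1$ on the cube. With $b=0$ we have $\xi_1\le4$, and $\xi_1=0$ with probability at least $1-2\eta_0$. Also $\beta\ge1/2$, because $D^2\le2$. Proposition 4(ii) and Lemma 4(i) give

$$
\mathcal E_k^2\le4\left(\|v\|^2/k+64N_1\eta_0\right).
$$

It suffices to choose first $\eta_0$ small and then $k_0$ large. □

## 6 Conclusion

Prefixed working sets were proposed in [15] to save the cost of selection. When training is stopped early on noisy data, they can also reduce the number of iterations needed to learn by an unbounded factor. Under the assumptions of Proposition 3, the MVP rule steadily improves the objective while its weight vector follows the shape of the support of the inputs.

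This offers a mechanism for the experiment in [15], although we do not claim that its data satisfy our assumptions. It remains open whether the delay of order $nC$ extends to nonsmooth hulls and to the Gaussian kernel, and whether second order selection has a comparable delay.

## Appendix

*Proof of Proposition 1* Cover $P$ by finitely many balls of radius $\delta/2$ centred in $P$. Each has probability at least $2c_0$, for some $c_0>0$. The number of patterns of a given class in a given ball is binomial with mean at least $2c_0\eta n$. By the Chernoff bound, it is smaller than $c_0\eta n$ with probability at most $\exp(-c_0\eta n/4)$. Every ball of radius $\delta$ centred in $P$ contains one of the chosen balls, so a union bound completes the proof. □

*Proof of Lemma 4* In both problems the score $w'\phi(u)$ is a real analytic function of $u$; for the Gaussian kernel see [19, Chap. 4]. It is therefore constant, or all its level sets have measure zero.

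(i) For a constant score $A(w)=1/2$. Otherwise, by continuity, some threshold gives the two classes the same error probability $\zeta\ge\operatorname{err}(w)$. A misclassified positive example and a misclassified negative example form a misordered pair. Thus $A(w)\ge\zeta^2/2$.

In both problems $\|\phi(u)-\phi(\tilde u)\|$ is at least a positive constant times $\|u-\tilde u\|$. The input has a bounded density and $m\ge3$, so $\sup_u\mathbb E\|\phi(u)-\phi(u^2)\|^{-2}<\infty$. The second assertion follows from $(\xi_1+\xi_2)^2\le2\xi_1^2+2\xi_2^2$.

(ii) The vector $\Gamma^{-1}u$ is uniform on a ball. Hence the threshold zero has error

$$
\zeta(w)=\Pr\{y\,w'u\le0\}=\eta+(1-2\eta)\vartheta/\pi,
$$

which is the upper bound. Given $w'u=s$, the variable $(w^*)'u$ is symmetric about a positive multiple of $s\cos\vartheta$. The best classifier based on $w'u$ is therefore $\operatorname{sign}(w'u)$ or its negative. Its error is $1/2-(1-2\eta)\pi^{-1}\arcsin|\cos\vartheta|$, and this gives the lower bound.

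By central symmetry, the events $\{y=1,\ w'u\le0\}$ and $\{y=-1,\ w'u\ge0\}$ both have probability $\frac12\Pr\{y\,w'u\le0\}\ge\operatorname{err}(w)/2$. The fraction $A_n(w)$ is at least twice the product of their empirical frequencies. By the Vapnik–Chervonenkis theorem [20], the supremum over $w$ of the deviations of these frequencies has expectation tending to zero, at a rate depending only on $m$. This gives $\omega_n$.

(iii) A nonconstant score with threshold $b$ has error

$$
\tfrac12-\tfrac12(1-2\eta)\,\mathbb E\bigl[\sigma_L(u)\operatorname{sign}(w'\phi(u)+b)\bigr].
$$

It suffices to show that the expectation tends to zero as $L\to\infty$, uniformly over $b$ and over $w$ with $\|w\|\le B$ and $h(w)\ge2$.

Take any sequence of such pairs $(w_\nu,b_\nu)$ and any $L_\nu\to\infty$. Along a subsequence, $w_\nu$ converges weakly to some $w$, and $b_\nu$ converges in $[-\infty,\infty]$. The scores have a common Lipschitz constant, so they converge uniformly and $h(w)\ge2$. The limit score is nonconstant, and hence its level sets have measure zero.

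It follows that the signs converge almost everywhere, and so in $L^1$, to a function $g$. Since $\sigma_1$ is bounded and periodic with mean zero, the Riemann–Lebesgue lemma gives $\mathbb E[\sigma_{L_\nu}g]\to0$. This proves the required uniform convergence. □
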